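# How Approximate Can a Bi-factor Structure Be? Sharp Limits to Identifiability under Small Cross-loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiao, Chen and Ying proved that, under mild conditions, the population covariance matrix determines an exact bi-factor structure. Their simulations also recover the structure when small cross-loadings are present. We determine how far the theorem extends in this direction.

Consider models with $G$ possibly correlated group factors and identified unique variances. Primary group loadings lie between a fixed $b<1$ and $1$ in absolute value, and cross-loadings are at most $\varepsilon=tb/G$. We find the largest number of groups in which two such models with the same covariance matrix can differ. For fixed $t$ away from the jumps and large $G$, it is a step function of $t$. Its first values are $3,6,9,12$, and its first jumps, at $1$, $3/2$ and $3(\sqrt5-1)/2$, come from equiangular lines. For $1\ll t\ll\sqrt G$, it is $(3+o(1))t^2$. The extremal models are non-degenerate uniformly in $G$.

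Under a fixed non-proportionality margin and a fixed small lower bound on the eigenvalues of the factor correlation matrix, the threshold for exact recovery has order $(G\Gamma)^{-1/2}$, where $\Gamma$ bounds those eigenvalues from above. Finally, if $G$ is the order of a Hadamard matrix, any two partitions of the items are compatible with one covariance matrix at $\varepsilon=b/(1+\sqrt G)$, and this level is asymptotically optimal.

**Keywords:** Bi-factor model, cross-loadings, identifiability, exploratory bi-factor analysis, equiangular lines

## 1 Introduction

In the bi-factor model (Holzinger and Swineford, 1937), each item measures a general factor and one of $G$ group factors. Exploratory bi-factor analysis aims to learn the partition of the items into groups. Jennrich and Bentler (2011, 2012) approached this task by rotation, and Qiao, Chen and Ying (2024) by constrained optimisation. Theorem 1 of the latter paper shows that the covariance matrix determines the partition. It requires that the unique variances can be separated from the common part, and that the general and group loadings satisfy a non-proportionality condition.

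That theorem needs all cross-loadings to be zero. For approximate structures, Qiao et al. (2024) give simulation evidence with cross-loadings up to $0.1$, and they suggest relaxing their equality constraints to inequalities. The effects of cross-loadings on bi-factor methods have also been simulated by Abad et al. (2017) and Zhang et al. (2023). These studies leave open when an approximate bi-factor structure is determined by the distribution of the data at all.

The closest theoretical results rely on exact zeros. Fang et al. (2021) treat bi-factor models with a known partition, Cui and Xu (2026) treat general known block structures, and Qiao, Chen and Ying (2025) treat unknown hierarchical structures. Bing et al. (2020) allow cross-loadings but require two pure variables for each factor. Bing, Bunea and Wegkamp (2020) allow the second of these to be only approximately pure. We are not aware of a sharp result in which every item may have cross-loadings.

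This paper gives three such results.

First, we find how many groups can be ambiguous at a given level of cross-loadings. For large $G$, the answer is exact at levels of order $1/G$, apart from a discrete set of jump points. It is asymptotically exact between $1/G$ and $1/\sqrt G$.

Second, we find the order of the largest cross-loadings under which the whole partition remains identified, given fixed regularity margins. The order is $1/\sqrt G$ for orthogonal factors, but only $1/G$ in the correlated model of Qiao et al. (2024). Stronger conditions on the general and primary loadings cannot improve it.

Third, when $G$ is the order of a Hadamard matrix, we find the level at which any two partitions can be confused, with the sharp asymptotic constant.

The proofs relate the problem to the rank of perturbed identity matrices. The basic rank bound goes back to Welch (1974); see also Alon (2009). Bukh and Cox (2020) studied such matrices with a fixed corank and discovered the role of equiangular lines. The constants $\tau_k$ below reformulate the constants of their problem, and we do not claim their evaluation as new. Our contribution is the reduction from factor models to that problem, with no asymptotic loss, together with factor models that attain the resulting bounds.

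Section 2 states the results. Section 3 gives a small example within the simulation design of Qiao et al. (2024), and Section 4 discusses the implications. All proofs are in the Appendix.

## 2 Identifiability of Approximate Bi-factor Structures

### 2.1 Model and a Measure of Ambiguity

Let $J$ items have covariance matrix
$$\Sigma=\Lambda\Phi\Lambda^\top+\Psi,\qquad \Lambda=(a,X),$$
where $a\in\mathbb R^J$ contains the general loadings and $X=(x_{jg})\in\mathbb R^{J\times G}$ contains the group loadings. The matrix $\Psi$ is diagonal. The matrix $\Phi$ is a positive definite correlation matrix in which the general factor is uncorrelated with the group factors.

Throughout, $b\in(0,1)$ is fixed and $0\le\varepsilon<b$. Let $\mathcal M_G(\varepsilon)$ be the set of pairs $(\Lambda,\Phi)$, with any number of items, for which there is a partition $\mathcal B=\{\mathcal B_1,\dots,\mathcal B_G\}$ of the items into non-empty groups such that
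$$|a_j|\le1,\qquad b\le|x_{jg}|\le1\ \ (j\in\mathcal B_g),\qquad |x_{jg}|\le\varepsilon\ \ (j\notin\mathcal B_g).\tag{1}$$
We call $x_{jg}$ a *primary loading* if $j\in\mathcal B_g$ and a *cross-loading* otherwise. Since $\varepsilon<b$, the loading matrix determines $\mathcal B$. The approximate models in Study I of Qiao et al. (2024) satisfy (1) with $b=0.2$ and $\varepsilon=0.1$.

Two models on the same items are *equivalent* if
$$\Lambda\Phi\Lambda^\top=\Lambda'\Phi'\Lambda'^\top.\tag{2}$$
Equivalent models with a common $\Psi$ have the same covariance matrix. Conversely, equal covariance matrices give (2) whenever the unique variances are identified, which is the role of Condition 1 in Qiao et al. (2024). By Theorem 5.1 of Anderson and Rubin (1956), the unique variances are identified if, after any row of $\Lambda$ is deleted, two disjoint sets of rows still have rank $G+1$.

Let $\ell(\mathcal B,\mathcal B')$ be the number of groups of $\mathcal B$ that are not groups of $\mathcal B'$. It ignores labels, and it vanishes exactly when the partitions agree. Define
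$$L_G(\varepsilon)=\max\{\ell(\mathcal B,\mathcal B'):\ (\Lambda,\Phi),(\Lambda',\Phi')\in\mathcal M_G(\varepsilon)\text{ are equivalent}\}.$$

**Remark 1.** The quantity $L_G(\varepsilon)$ limits every method at every sample size. Indeed, $\ell$ is half the size of the symmetric difference of two families of $G$ sets, so it is a metric. For normal data, equivalent models with a common $\Psi$ have the same distribution. Every estimator of the partition therefore has expected loss at least $L_G(\varepsilon)/2$ under one member of an extremal pair. In the other direction, any model in $\mathcal M_G(\varepsilon)$ that reproduces the true common part misses at most $L_G(\varepsilon)$ groups.

Our extremal examples avoid the familiar causes of non-identifiability, in the following sense.

**Condition 1 ($\kappa$-regularity).**

1. Every general loading is at least $\kappa$.
2. Every eigenvalue of $\Phi$ is at least $\kappa$.
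3. Every group $\mathcal B_g$ has three items whose ratios $a_j/x_{jg}$ differ pairwise by at least $\kappa$.
4. The rows of $\Lambda$ can be divided into three sets, each of rank $G+1$.

Part 4 implies the Anderson–Rubin condition.

### 2.2 The Number of Ambiguous Groups

Put $\tau_0=0$, and for $k\ge1$ let
$$\tau_k=\inf\Big\{\sum_i\max_j|A_{ij}|:\ A\text{ is a real square matrix and }\dim\ker(I-A)\ge k\Big\}.\tag{3}$$
This sequence is non-decreasing. It satisfies $\tau_k\ge\sqrt k$ and
$$\tau_k\ge\frac{k(k+1)}{2+(k-1)\sqrt{k+2}},\quad\text{with equality for }k=1,2,3,7,23.\tag{4}$$
These facts are essentially due to Bukh and Cox (2020). We derive them for definition (3) in Appendix A.1.

**Theorem 1.** *Write $\varepsilon=tb/G$.*

*(a) For every $G$ and every $\varepsilon<b$, we have $L_G(\varepsilon)\le3+48t^2/b^2$.*

*(b) If $t$ is fixed and $\tau_k<t<\tau_{k+1}$ for some $k\ge0$, then for all sufficiently large $G$,*
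$$L_G(\varepsilon)=3(k+1).$$

*(c) If $t\to\infty$ and $t=o(\sqrt G)$ as $G\to\infty$, then*
$$L_G(\varepsilon)=(3+o(1))\,t^2.$$

*Parts (b) and (c) remain true when both models are required to be $\kappa$-regular, for some $\kappa>0$ that depends only on $(b,t)$ in (b) and only on $b$ in (c).*

The proof is in Appendices A.2–A.4. Table 1 lists the first steps, using $\tau_4>2.13$ from (4).

**Table 1.** The largest number of ambiguous groups, for large $G$.

| $t=\varepsilon G/b$ | $(0,1)$ | $(1,\frac32)$ | $(\frac32,\frac{3(\sqrt5-1)}2)$ | $(\frac{3(\sqrt5-1)}2,\,2.13]$ |
|---|---|---|---|---|
| $L_G(\varepsilon)$ | 3 | 6 | 9 | 12 |

**Remark 2.** The examples rest on the following mechanism. An $n\times n$ matrix with unit diagonal and off-diagonal entries $-1/(n-1)$ is singular. Cross-loadings of order $1/n$ can therefore prevent the average of $n$ group factors from affecting those factors' own items. If the factors are positively correlated, their average still has variance of order one.

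This average can act as an additional latent variable, which enters another group through cross-loadings of order $1/n$ and divides that group in two. A second model recognises this division and hides a different one in the same way. One group is split and two are merged, so each hidden dimension makes three groups ambiguous.

**Remark 3.** In the extremal examples every group has three or six items. After the cross-loadings are deleted, both loading matrices satisfy Conditions 2 and 3 of Qiao et al. (2024).

**Remark 4.** Suppose that the general loadings are known, or that there is no general factor. Then the largest number of ambiguous groups in the setting of part (b) is $3k$ (Appendix A.4). In particular, for ordinary oblique simple structure, the worst-case threshold for identifying the whole partition is $(1+o(1))b/G$.

### 2.3 The Threshold for Exact Recovery

The regularity constant in Theorem 1(b) depends on $t$. If the margins are fixed first, sufficiently small cross-loadings cause no ambiguity. We need only the following two conditions.

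**Condition 2.** For some $\eta\in(0,1]$, one group $\mathcal B_g$ has three items whose ratios $a_j/x_{jg}$ differ pairwise by at least $\eta$.

**Condition 3.** The eigenvalues of $\Phi$ lie in $[\gamma,\Gamma]$, where $\gamma>0$.

**Theorem 2.**

*(a) Suppose that two equivalent models in $\mathcal M_G(\varepsilon)$ satisfy Condition 3, and that one of them satisfies Condition 2. If*
$$\varepsilon<\frac{b^3\eta}{20}\sqrt{\frac{\gamma}{G\Gamma}},$$
*then their partitions agree.*

*(b) Let $G\ge12$, $m=\lfloor G/2\rfloor-1$ and $1\le\Gamma\le(m+1)/2$, and suppose that $\varepsilon=(m\Gamma)^{-1/2}<b$. Let $\Lambda_0$ and $\Lambda_0'$ be any two loading matrices that satisfy (1) with zero cross-loadings and differ only in the first two group columns. Then cross-loadings can be added to both so as to give equivalent models in $\mathcal M_G(\varepsilon)$. These models have the same $\Phi$, and its eigenvalues lie in $[1/2,\Gamma]$.*

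The proof is in Appendix A.5.

**Remark 5.** For fixed $b$, $\eta$ and $\gamma\le1/2$, the two parts show that the threshold has order $(G\Gamma)^{-1/2}$ for all $1\le\Gamma\le G$. When $\Gamma>(m+1)/2$, apply part (b) with $(m+1)/2$ in its place. The case $\Gamma=1$ is the orthogonal model, while $\Gamma=G$ imposes no upper restriction.

The matrix $\Lambda_0$ in part (b) is arbitrary. Longer tests or less proportional loadings therefore cannot improve the order of a guarantee that holds for all such $\Phi$.

### 2.4 Ambiguity between Arbitrary Partitions

A Hadamard matrix of order $G$ has entries $\pm1$ and satisfies $HH^\top=GI$. One exists, for example, whenever $G$ is a power of two.

**Theorem 3.**

*(a) Suppose that a Hadamard matrix of order $G$ exists, and let $\varepsilon=b/(1+\sqrt G)$. For any two partitions of the items into $G$ non-empty groups and any general loadings in $[-1,1]$, there are equivalent models in $\mathcal M_G(\varepsilon)$ with these partitions, these general loadings and $\Phi=\Phi'=I$.*

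*(b) For any $G$, suppose that two models in $\mathcal M_G(\varepsilon)$ are equivalent and that every group of one meets every group of the other. Then*
$$G\varepsilon^2\ge b^2-4/\sqrt G.$$

Thus the level in part (a) is optimal up to a factor $1+o(1)$, even if the factors may be correlated and the general loadings may differ. The proof is in Appendix A.6.

## 3 A Numerical Example

Ambiguity also occurs in the smallest design of Study I in Qiao et al. (2024), which has $J=15$, $G=3$ and five items per group.

For distinct $g,h\in\{1,2,3\}$, let $x^{(g,h)}$ be the row with $0.225$ in position $g$, $-0.045$ in position $h$ and $0.09$ in the remaining position. Form $X$ from three copies of each of $x^{(1,2)},x^{(2,3)},x^{(3,1)}$ and two copies of each of $x^{(2,1)},x^{(3,2)},x^{(1,3)}$. Take any general loadings in $(0.2,1)$, with $\Phi=I$ and $\Psi=I$.

The matrix $O=\frac23\mathbf 1\mathbf 1^\top-I$ is orthogonal. Each row of $X$ sums to $0.27$, so
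$$x^{(g,h)}O=0.18\,\mathbf 1^\top-x^{(g,h)}=x^{(h,g)}.$$
Hence $(a,X)$ and $(a,XO)$ give the same covariance matrix. Both have three groups of five items, and they have no group in common.

All loadings lie strictly inside the ranges sampled in Study I. The ambiguity persists under small changes of $\Lambda$ and of the correlations between group factors: apply the same rotation and restandardise the factors. The sampling scheme of that study therefore produces such a model with positive, although very small, probability.

## 4 Discussions

Under fixed regularity margins, the identifiability of the partition in Qiao et al. (2024) extends to cross-loadings of order $1/G$, and no further in the worst case. Beyond that level, the number of ambiguous groups grows quadratically, and all groups can be affected at order $1/\sqrt G$. Correlation between group factors costs up to a factor of order $\sqrt G$ in the tolerance for exact recovery.

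The lower bounds apply to every estimation method. In particular, all models in $\mathcal M_G(\varepsilon)$ satisfy the relaxed constraints $|x_{jg}x_{jh}|\le\varepsilon$, $g\ne h$, suggested by Qiao et al. (2024). At the population covariance matrix, both members of each of our pairs solve that relaxed problem with a perfect fit.

The results have some limits. They concern worst-case identifiability, and they do not show that any particular algorithm attains the upper bounds. The upper bounds assume that the common part is identified. We have not determined $L_G(\varepsilon)$ at the jump points, or the exact fraction of ambiguous groups for general $\varepsilon$ of order $1/\sqrt G$. The constants $\tau_k$ are evaluated here only in the cases listed in (4).

## Appendix

## A Technical Proofs

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Since $\Phi$ and $\Phi'$ are positive definite, (2) implies that $\Lambda$ and $\Lambda'$ have the same column space. Hence equivalent models satisfy
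$$\operatorname{rank}(X,X')\le G+1.\tag{5}$$

### A.1 Auxiliary Matrices

An *$(n,k,\rho,h)$-system* consists of matrices $A\in\mathbb R^{n\times n}$, $K\in\mathbb R^{n\times k}$ and $C\in\mathbb R^{k\times n}$ such that:

- $\ker(I-A)$ is the column space of $K$, and $CK=I_k$;
- all entries of $A$ and $C$ are at most $\rho$ in absolute value;
- $\|C\|\le1$, and every row of $K$ has norm at most $h$.

For $k=0$, we take $A=0$ and let $K$ and $C$ be empty. The next lemma uses repetition of coordinates, a device also used by Bukh and Cox (2020).

**Lemma 1.** *Suppose that $\dim\ker(I-A^0)=k\ge1$ and $\sum_i\max_j|A^0_{ij}|<t$. Then there is a constant $h$ such that an $(n,k,t/n,h)$-system exists for all large $n$.*

**Proof.** Put $\rho_i=\max_j|A^0_{ij}|$. If $\rho_i=0$, every fixed vector of $A^0$ vanishes at $i$. Deleting row and column $i$ then preserves $k$ and does not increase the sum. We may thus assume that all $\rho_i>0$.

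Let the columns of $K^0$ be a basis of $\ker(I-A^0)$, and let $C^0K^0=I_k$. Rescale the two matrices so that all entries of $C^0$ are at most $t$ in absolute value.

Set $m_i=\lceil n\rho_i/t\rceil$. For large $n$ we have $\sum_i m_i\le n$. Let the rows of $S$ be the indicators of disjoint subsets of $\{1,\dots,n\}$ of sizes $m_i$. Put $R=S^\top\operatorname{diag}(1/m_i)$, so that $SR=I$, and define
$$A=RA^0S,\qquad K=nRK^0,\qquad C=C^0S/n.$$
Then $AK=K$ and $CK=I_k$. If $Ax=x$, then $x=Ry$ with $y=A^0Sx$. It follows that $Sx=y$ and $A^0y=y$, so $x$ is in the column space of $K$.

The entries of $A$ and $C$ are at most $t/n$ in absolute value, and $\|C\|\le t\sqrt{k/n}\le1$ for large $n$. The rows of $K$ have norm at most $h=\max_i t\|K^0_{i\cdot}\|/\rho_i$. ∎

**Proof of the bounds on $\tau_k$.** Let $t>\tau_k$. By Lemma 1, some $n\times n$ matrix $A$ with entries bounded by $t/n$ fixes a $k$-dimensional subspace pointwise. If $P$ is the orthogonal projection onto that subspace, then
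$$k=\operatorname{tr}(AP)\le\frac tn\sum_{i,j}|P_{ij}|.$$
The Cauchy–Schwarz inequality gives $\sum|P_{ij}|\le n\sqrt k$. Hence $\tau_k\ge\sqrt k$, and the matrix $A=(1)$ shows that $\tau_1=1$.

For $k\ge2$, every real $n\times n$ orthogonal projection of rank $k$ satisfies
$$\frac1n\sum_{i,j}|P_{ij}|\le\frac{2+(k-1)\sqrt{k+2}}{k+1}$$
(Bukh and Cox, 2020; see Theorem 2.1 of Deręgowska and Lewandowska, 2022). This proves the inequality in (4).

For $k=2,3,7,23$, there is an equiangular tight frame of $k(k+1)/2$ unit vectors in $\mathbb R^k$; see the same papers. Its Gram matrix is $I+T/\sqrt{k+2}$, where $T$ has zero diagonal and entries $\pm1$ elsewhere. This Gram matrix has eigenvalue $(k+1)/2$ with multiplicity $k$. The matrix
$$A=\frac{I+T}{1+(k-1)\sqrt{k+2}/2}$$
therefore gives equality in (4). ∎

**Lemma 2.** *Fix an integer $r\ge2$. There is an increasing sequence of integers $k$, with consecutive ratios tending to one, for which the following holds. If $n/k\to\infty$, then $(n,k,\rho,1)$-systems exist with*
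$$\rho=(1+o(1))\frac r{r-1}\frac{\sqrt k}n.$$

**Proof.** We use the mutually unbiased bases of Wocjan and Beth (2005), and recall their construction. Let $k=s^2$, where $s=2^u12^v$ with integers $u\ge0$ and $v\ge r$. Consecutive ratios of these numbers tend to one because $\log_2 12$ is irrational. Kronecker products of Hadamard matrices of orders $2$ and $12$ give a Hadamard matrix $H$ of order $s$.

The ring $Z=\mathbb F_{2^{u+2v}}\times\mathbb F_{3^v}$ has $s$ elements, and it contains $\alpha_1,\dots,\alpha_r$ with invertible pairwise differences. Index $H$ by $Z$. For $i\le r$ and $p,\beta\in Z$, consider the vector on $Z^2$ that equals $H_{px}/\sqrt s$ at each point $(x,\alpha_ix+\beta)$ and vanishes elsewhere.

For fixed $i$, these vectors form an orthonormal basis $U_i$ of $\mathbb R^k$. The supports of two vectors from different bases meet in exactly one point, so their inner product is $\pm1/\sqrt k$.

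Rotate the coordinates so that $U_1=I$, and put $W=(U_1,\dots,U_r)$. Then $WW^\top=rI$. The symmetric matrix
$$A^0=(W^\top W-I)/(r-1)$$
has eigenvalue $1$ on the column space of $W^\top$ and eigenvalue $-1/(r-1)$ on its orthogonal complement. Its entries are at most $1/\{(r-1)\sqrt k\}$ in absolute value. Let $C^0$ consist of its first $k$ rows, so that $C^0W^\top=I_k$.

Let $m=\lfloor n/(rk)\rfloor$, and let the rows of $S$ be the indicators of $rk$ disjoint subsets of $\{1,\dots,n\}$ of size $m$. Define
$$A=S^\top A^0S/m,\qquad K=S^\top W^\top,\qquad C=C^0S/m.$$
The kernel property and $CK=I_k$ follow as in Lemma 1. The rows of $K$ have norm at most one, and $\|C\|\le m^{-1/2}$. We may take $\rho=1/\{m(r-1)\sqrt k\}$. ∎

### A.2 Upper Bounds in Theorem 1

**Lemma 3.** *If two equivalent models in $\mathcal M_G(tb/G)$ have $\ell=\ell(\mathcal B,\mathcal B')\ge1$, then*
$$\tau_{\lceil\ell/3\rceil-1}\le t\Big(1+\frac{3\ell}{bG}\Big).\tag{6}$$

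**Proof.** Form a bipartite graph whose $2G$ vertices are the groups of the two models, joining two groups when they intersect. The vertices also index the columns of $(X,X')$. No vertex is isolated, and the two-vertex components are exactly the $G-\ell$ shared groups. The other $2\ell$ vertices lie in components with at least three vertices.

Delete edges from these larger components for as long as every resulting component retains at least three vertices. What remains has no cycle. It also has no path on six vertices, since the middle edge of such a path could be deleted. Each component is thus a tree with a root at distance at most two from all its vertices.

There are at most $2\ell/3$ such trees, so their total number $m$ of edges satisfies $4\ell/3\le m\le2\ell$. Add the $G-\ell$ isolated edges, each rooted at either end. The resulting forest has $n$ edges, where
$$G+\ell/3\le n\le G+\ell.$$

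For each edge, select a row of $(X,X')$ by choosing an item common to its two endpoints. Select a column by taking the endpoint farther from the root. Different edges give different rows and different columns. We obtain an $n\times n$ submatrix
$$M=D+U+E,$$
whose three parts are as follows.

- $D$ is diagonal and contains the primary loadings at the farther endpoints.
- $U$ contains the remaining primary loadings. It has one entry in each row of an edge at depth two, located in the column of an edge at depth one.
- $E$ contains the cross-loadings.

Put $V=D^{-1}U$. Then $V^2=0$, so $(D+U)^{-1}=(I-V)D^{-1}$. With $A=-(D+U)^{-1}E$, we have $M=(D+U)(I-A)$. By (5),
$$\dim\ker(I-A)\ge n-G-1\ge\lceil\ell/3\rceil-1.$$

The entries of $A$ are bounded by $\varepsilon/b$ in rows at depth one. They are bounded by $(\varepsilon/b)(1+1/b)$ in the at most $m$ rows at depth two. Therefore
$$\sum_i\max_j|A_{ij}|\le\frac\varepsilon b\Big(n+\frac mb\Big)\le\frac\varepsilon b\Big(G+\frac{3\ell}b\Big),$$
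which proves (6). ∎

Since $\ell\le G$, the right side of (6) is at most $4t/b$. Together with $\tau_k\ge\sqrt k$, this proves Theorem 1(a).

In parts (b) and (c), part (a) gives $\ell=o(G)$, uniformly over equivalent pairs. Substituting this into (6) yields
$$\tau_{\lceil\ell/3\rceil-1}\le(1+o(1))t.$$
If $t<\tau_{k+1}$ is fixed, it follows that $\ell\le3(k+1)$ for large $G$. If $t\to\infty$, it follows that $\ell\le(3+o(1))t^2$.

### A.3 Construction of Equivalent Models

**Lemma 4.** *Suppose that an $(n,k,\rho,h)$-system exists with $n\ge1$ and $n\rho^2\le1/2$. Let $n_0\ge2$ and $G=n+n_0+3(k+1)$. Suppose that $0<\sigma\le1/10$, that $\sigma^2h^2\le1/2$, and that*
$$\max\Big\{\frac{b\rho}{1-\rho},\frac{5\sigma}{n_0}\Big\}\le\varepsilon<b,\qquad
\max\Big\{b\sqrt{1+\sigma^2+n\rho^2},\ b\frac{1+\rho}{1-\rho},\ b+\frac{4\sigma}{n_0}\Big\}\le1.\tag{7}$$
*Then $\mathcal M_G(\varepsilon)$ contains two equivalent, $(b\sigma^2/3)$-regular models with $\ell=3(k+1)$.*

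**Proof.** We define the common part of each item as a random variable, and then express these variables in two sets of factors. This gives (2) automatically.

*Step 1: the items.* Take the following mutually independent centred normal variables and vectors:

- standard variables $\theta_0$ and $\mu_i,\mu_i',\delta_i,\delta_i'$ for $0\le i\le k$;
- a vector $\omega^0\in\mathbb R^n$ with independent coordinates of variances $1-\sigma^2\|K_{l\cdot}\|^2\ge1/2$;
- a vector $w\in\mathbb R^{n_0}$ with unit variances and correlations $-1/(n_0-1)$, so that $\sum_lw_l=0$.

Define
$$\theta=\frac{\theta_0-\delta_0}{\sqrt2},\qquad
\chi_l=\frac{\theta_0+\delta_0}2+\frac{w_l}{\sqrt2},\qquad
\omega=\omega^0+\sigma K(\delta_1,\dots,\delta_k)^\top,$$
$$y_0=\sigma\delta_0,\qquad (y_1,\dots,y_k)^\top=C\omega.$$
Define $\theta',\chi',\omega',y'$ by replacing every $\delta_i$ with $\delta_i'$. There are four types of base variables:
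$$\begin{array}{lll}
\text{I:}& b(\mu_i\pm y_i),&0\le i\le k,\\
\text{II:}& b(\mu_i'\pm y_i'),&0\le i\le k,\\
\text{III:}& b(1-\rho)^{-1}\{(I-A)\omega^0\}_l,&1\le l\le n,\\
\text{IV:}& b(\theta_0+w_l/\sqrt2),&1\le l\le n_0.
\end{array}$$
Each base variable gives three items, obtained by adding $z\theta_0$ with $z\in\{2\sigma,3\sigma,4\sigma\}$.

*Step 2: the first model.* Let $\nu_i^2=1+\operatorname{Var}(y_i')$. Since $CK=I_k$, we have $y_i'=(C\omega^0)_i+\sigma\delta_i'$ for $i\ge1$. Hence, for all $i$,
$$1\le\nu_i^2\le1+\sigma^2+n\rho^2<2.$$
Take $\theta$ as the general factor. The $G$ group factors are
$$\mu_i,\qquad\xi_{i\pm}=(\mu_i'\pm y_i')/\nu_i,\qquad\omega_l,\qquad\chi_l.$$
All have unit variance and are uncorrelated with $\theta$. Writing $\bar\chi$ for the average of the $\chi_l$, we have
$$\theta_0=\bar\chi+\theta/\sqrt2,\qquad\delta_0=\bar\chi-\theta/\sqrt2,\qquad(I-A)\omega^0=(I-A)\omega.$$
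These identities give the loadings below. All other loadings are zero.

| Type | $\sqrt2\,a_j$ | Primary loading | Cross-loading on $\chi_{l'}$ | Cross-loading on $\omega_{l'}$ |
|---|---|---|---|---|
| I, $i=0$ | $z\mp b\sigma$ | $b$ on $\mu_0$ | $(z\pm b\sigma)/n_0$ | $0$ |
| I, $i\ge1$ | $z$ | $b$ on $\mu_i$ | $z/n_0$ | $\pm bC_{il'}$ |
| II | $z$ | $b\nu_i$ on $\xi_{i\pm}$ | $z/n_0$ | $0$ |
| III | $z$ | $b(1-A_{ll})/(1-\rho)$ on $\omega_l$ | $z/n_0$ | $-bA_{ll'}/(1-\rho)$ |
| IV | $b+z$ | $b+z/n_0$ on $\chi_l$ | $z/n_0$ | $0$ |

The general loadings lie in $[\sigma/\sqrt2,1]$, and (7) gives the other inequalities in (1).

*Step 3: eigenvalues.* The four blocks $\theta$, $(\mu_i)$, $(\chi_l)$ and $(\omega,\xi)$ are mutually uncorrelated. The first two have identity covariance. The third has eigenvalues $n_0/2$ and $n_0/\{2(n_0-1)\}$, both at least $1/2$.

For the fourth block, consider
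$$Y=u^\top\omega+\sum_{i=0}^k\nu_i(p_{i+}\xi_{i+}+p_{i-}\xi_{i-}).$$
Put $s_i=p_{i+}+p_{i-}$, $d_i=p_{i+}-p_{i-}$ and $f=u+C^\top(d_1,\dots,d_k)^\top$. The independent contributions of $\mu'$, $\delta'$ and $\omega^0$ give
$$\operatorname{Var}(Y)\ge\|s\|^2+\sigma^2\|d\|^2+\tfrac12\|f\|^2.$$
Since $\nu_i^2<2$ and $\|C\|\le1$, the squared norm of the coefficient vector of $Y$ is at most
$$\|u\|^2+\|s\|^2+\|d\|^2\le2\|f\|^2+\|s\|^2+3\|d\|^2\le\frac3{\sigma^2}\operatorname{Var}(Y).$$
Every eigenvalue of $\Phi$ is therefore at least $\sigma^2/3$. In particular, the model belongs to $\mathcal M_G(\varepsilon)$.

*Step 4: the remaining regularity conditions.* For types I–III, the three items from one base variable have the same primary loading, and their general loadings are spaced by $\sigma/\sqrt2$. For type IV, the ratios at $z>z'$ differ by
$$\frac{b(z-z')(1-1/n_0)}{\sqrt2\,(b+z/n_0)(b+z'/n_0)}\ge\frac{b\sigma}{2\sqrt2}.$$
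This proves part 3 of Condition 1.

For part 4, fix $z$ and consider the linear span of the corresponding items. Those of type IV sum to $n_0(b+z)\theta_0$. The span therefore contains $\theta_0$, and hence all base variables. It follows that it contains all $\mu_i,\mu_i',y_i,y_i',w_l$ and the coordinates of $(I-A)\omega$. From these we obtain $\theta$, $\chi$ and $\xi$.

The matrices $I-A$ and $C$ have no common non-zero null vector, because $CK=I_k$. The span thus also contains every coordinate of $\omega$. So the rows for each value of $z$ have rank $G+1$.

*Step 5: the second model.* Exchange primed and unprimed variables. This preserves the joint distribution, exchanges types I and II, and fixes types III and IV. It gives a second representation of the same items, with the same bounds and regularity.

For each $i$, the first model has one group of type I and two groups of type II. The second has two groups of type I and one group of type II. None of these groups is shared, and all other groups are. Hence $\ell=3(k+1)$. ∎

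### A.4 Lower Bounds in Theorem 1

*Part (b).* Choose $t_1\in(\tau_k,t)$, and then $\alpha\in(0,1)$ with $t_1<(1-\alpha)t$. If $k\ge1$, definition (3) gives a matrix whose row maxima sum to less than $t_1$ and whose fixed space has dimension at least $k$. This dimension is exactly $k$, because $t_1<\tau_{k+1}$. By Lemma 1, $(n,k,t_1/n,h)$-systems exist for a fixed $h$ and all large $n$. This also holds trivially for $k=0$.

Take $n_0=\lfloor\alpha G\rfloor$ and $n=G-n_0-3(k+1)$. Fix $\sigma\in(0,1/10]$ such that
$$\sigma^2h^2\le1/2,\qquad5\sigma<\alpha tb,\qquad b^2(1+\sigma^2)<1.$$
With $\rho=t_1/n$, we have $G\rho\to t_1/(1-\alpha)<t$ and $n\rho^2\to0$. Lemma 4 therefore applies for large $G$ and gives $\ell=3(k+1)$.

*Part (c).* Fix $r\ge2$ and put $\alpha=1/r$. Choose $k$ from the sequence in Lemma 2 so that $k/t^2\to(1-\alpha)^6$. Define $n_0$ and $n$ as above. Since $k=o(G)$, Lemma 2 gives systems with $h=1$ and
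$$\rho=(1+o(1))(1-\alpha)\,t/G,\qquad n\rho^2\to0.$$
Fix $\sigma\in(0,1/10]$ with $b^2(1+\sigma^2)<1$. As $t\to\infty$, all hypotheses of Lemma 4 hold for large $G$. We obtain pairs with $\ell/t^2\to3(1-1/r)^6$, and their regularity constant does not depend on $r$. Since $r$ is arbitrary, Theorem 1 follows. ∎

*Proof of Remark 4.* If $a=a'$, then (2) gives $\operatorname{rank}(X,X')\le G$. The index on the left of (6) becomes $\lceil\ell/3\rceil$, so $\ell\le3k$ for large $G$.

For the lower bound, take $n=G-3k$ in the construction of Lemma 4. Omit the variables with $i=0$, the items of type IV, the factors $\chi_l$ and the terms $z\theta_0$. The remaining two representations use only group factors and have $\ell=3k$. An independent general factor with any prescribed loadings may be added to both. ∎

### A.5 Proof of Theorem 2

*Part (a).* Let $\Lambda_0$ and $\Lambda_0'$ be the loading matrices with their cross-loadings deleted. For $v\in\mathbb R^J$, equation (2) gives
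$$\|\Phi^{1/2}\Lambda^\top v\|=\|\Phi'^{1/2}\Lambda'^\top v\|.$$
Deleting the cross-loadings changes each side by at most $\varepsilon\sqrt{G\Gamma}\,\|v\|_1$. Hence
$$\Lambda_0'^\top v=0\ \Longrightarrow\ \|\Lambda_0^\top v\|_\infty\le\zeta\|v\|_1,\qquad\text{where }\zeta=2\varepsilon\sqrt{G\Gamma/\gamma}<\frac{b^3\eta}{10}.\tag{8}$$
The same implication holds with the models exchanged.

Suppose that Condition 2 holds for the group $\mathcal B_g$ of the first model. Write $\beta_j$ for the primary loading of item $j$ in that model. Put $r_j=a_j/\beta_j$, so that $|r_j|\le1/b$.

*Step 1.* The three items in Condition 2 have linearly dependent rows in $\Lambda_0$. Let $v\neq0$ be a dependence supported on them. If they lay in three different groups of $\mathcal B'$, then $\|\Lambda_0'^\top v\|_\infty\ge b\|v\|_1/3$, contrary to (8). Two of them, which we label $1$ and $2$, therefore lie in one group $\mathcal B_h'$.

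*Step 2.* Let $F$ be a set of at most two items outside $\mathcal B_g$, from different groups of $\mathcal B$. Let $v$ be supported on $\{1,2\}\cup F$. Put $q=\|\Lambda_0^\top v\|_\infty$ and $u_j=v_j\beta_j$. The group columns give $|v_i|\le q/b$ for $i\in F$, and $|u_1+u_2|\le q$. The general column then gives $|r_1u_1+r_2u_2|\le3q/b$.

Since $|r_1-r_2|\ge\eta$, we obtain $|u_1|,|u_2|\le4q/(b\eta)$, and so
$$\|v\|_1\le\frac{10q}{b^2\eta}.$$
By (8), the rows of $\Lambda_0'$ indexed by $\{1,2\}\cup F$ are linearly independent.

Taking $|F|=1$ shows that $\mathcal B_h'\subseteq\mathcal B_g$, since otherwise three independent rows would be supported on two columns. Taking $|F|=2$ shows that the two items of $F$ lie in different groups of $\mathcal B'$, since otherwise four independent rows would be supported on three columns.

*Step 3.* Suppose that $i\in\mathcal B_g\setminus\mathcal B_h'$. There is a vector $v$ supported on $\{1,2,i\}$ with $v_i=1$ and $\Lambda_0^\top v=0$. It is found by solving
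$$u_1+u_2=-\beta_i,\qquad r_1u_1+r_2u_2=-a_i.$$
The solution satisfies $|u_1|,|u_2|\le2/(b\eta)$, so $\|v\|_1\le5/(b^2\eta)$. But $\|\Lambda_0'^\top v\|_\infty\ge b$, which contradicts (8).

Thus $\mathcal B_h'=\mathcal B_g$. By Step 2, every other group of $\mathcal B'$ is contained in a group of $\mathcal B$. Both partitions have $G$ non-empty groups, so they agree.

*Part (b).* Write $x_{jg}$ and $x_{jg}'$ for the group loadings of $\Lambda_0$ and $\Lambda_0'$. The first two groups have the same union in both models. Among the other $G-2$ factors, choose two disjoint blocks of size $m$, denoted by $\omega^{(1)}$ and $\omega^{(2)}$.

Within each block, let all correlations equal $(\Gamma-1)/(m-1)\le1/2$. Let all other correlations vanish. The eigenvalues of $\Phi$ then lie in $[1/2,\Gamma]$.

Denote the general factor by $\theta$ and the first two group factors by $\xi_1,\xi_2$. The block average $\bar\omega^{(i)}$ has variance $\Gamma/m$ and is uncorrelated with the deviations from it. Put $\xi_i'=\sqrt{m/\Gamma}\,\bar\omega^{(i)}$. Define the common part of item $j$ by
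$$a_j\theta+\sum_{i=1}^2(x_{ji}\xi_i+x_{ji}'\xi_i')$$
if $j$ is in one of the first two groups, and by
$$a_j\theta+x_{jl}\frac m{m-1}\big(\omega^{(i)}_l-\bar\omega^{(i)}\big)$$
if $j$ is in group $l$ of block $i$. If $G$ is odd, leave the one remaining group unchanged.

In the original factors, the general and primary loadings are those of $\Lambda_0$. The cross-loadings are at most
$$\max\{(m\Gamma)^{-1/2},(m-1)^{-1}\}=\varepsilon,$$
because $m\Gamma\le m(m+1)/2\le(m-1)^2$ for $m\ge5$.

Now replace $\xi_i$ by $\xi_i'$, and replace $\omega^{(i)}_l$ by $\omega^{(i)}_l-\bar\omega^{(i)}+\sqrt{\Gamma/m}\,\xi_i$. The new factors have the same correlation matrix. In terms of them, the same items have the general and primary loadings of $\Lambda_0'$, and their cross-loadings obey the same bound. ∎

### A.6 Proof of Theorem 3

*Part (a).* We superpose vectors from two incoherent bases, a device familiar from sparse representation (Donoho and Huo, 2001). Let $O=H/\sqrt G$, and let $e_g$ be the standard basis vectors. Give each item in $\mathcal B_g\cap\mathcal B_h'$ the group loadings
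$$x=\frac b{1+G^{-1/2}}\,(e_g+H_{gh}Oe_h).$$
Coordinate $g$ of $x$ equals $b$, and the other coordinates equal $\pm b/(1+\sqrt G)$. Likewise,
$$O^\top x=\frac b{1+G^{-1/2}}\,(O^\top e_g+H_{gh}e_h)$$
has coordinate $h$ equal to $\pm b$ and the other coordinates equal to $\pm b/(1+\sqrt G)$. Since $O$ is orthogonal, $(a,X)$ and $(a,XO)$ give the required models.

*Part (b).* Let $Q$ be the orthogonal projection onto $\ker(X,X')\subseteq\mathbb R^{2G}$. By (5), $\operatorname{tr}Q\ge G-1$.

For each pair $(g,h)$, choose an item in $\mathcal B_g\cap\mathcal B_h'$. Write its row of $(X,X')$ as $p+e$, where $p$ contains the two primary loadings and $e$ contains the cross-loadings. Let $s=b\operatorname{sign}(p)$, which has the same support as $p$. Since $Q(p+e)=0$,
$$(p+s)^\top Q(p+s)=\|Q(s-e)\|^2\le2b^2+2G\varepsilon^2.$$
The two non-zero entries of $p+s$ lie in $[2b,2]$ in absolute value. The left side is therefore at least
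$$4b^2(Q_{gg}+Q_{G+h,G+h})-8|Q_{g,G+h}|.$$

From $Q^2=Q$, we get $\sum_hQ_{g,G+h}^2\le Q_{gg}-Q_{gg}^2\le1/4$. The average of $|Q_{g,G+h}|$ over $h$ is thus at most $1/(2\sqrt G)$. Averaging over all pairs $(g,h)$ gives
$$2b^2+2G\varepsilon^2\ge4b^2\frac{G-1}G-\frac4{\sqrt G}.$$
Hence $G\varepsilon^2\ge b^2-2b^2/G-2/\sqrt G\ge b^2-4/\sqrt G$. ∎
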